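# Consistency of Hüsler–Reiss Matrix Completions in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hüsler–Reiss graphical model can be fitted by estimating its variogram on the edges of the graph and completing the other entries. Hentschel, Engelke and Segers proved that this procedure is consistent in fixed dimension. We extend their theorem to growing dimension $d$. For uniformly elliptic models on lattice-like graphs, the largest relative error of the completion is at most a constant times the largest relative error on the edges. The constant is independent of $d$ and the edge estimator is arbitrary, so that rank-based estimators remain consistent in almost exponential dimension. For arbitrary graphs with $m\ge 2d$ edges and arbitrary parameters, we determine the exact worst-case rate of the completed empirical variogram. With $n$ Hüsler–Reiss exceedances per coordinate, it is $\sqrt{\log d/n}+\sqrt{dm}/n$. Uniform consistency therefore holds if and only if $n/\sqrt{dm}\to\infty$. A different convex program yields a graph structured estimator that only needs $n/d\to\infty$.

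## 1 Introduction

Extremal graphical models describe the joint tail of many variables through conditional independence (Engelke and Hitz, 2020). Their main parametric example is the Hüsler–Reiss family. Its parameter is a $d\times d$ variogram matrix $\Gamma$, and the graph appears as the zero pattern of an associated precision matrix $\Theta$.

For a connected graph $G=(V,E)$, Hentschel et al. (2025) showed that such a model is determined by the entries of $\Gamma$ on the edges. They deduced that completing any consistent estimator of these entries gives a consistent, graph structured estimator of $\Gamma$. Their argument is topological. It applies to one fixed model and provides no rate.

Graphical models are most useful when $d$ is large. Engelke, Lalancette and Volgushev (2021) proved concentration bounds for the empirical variogram in this regime, and after their Theorem 1 they mention the extension of the completion results to increasing dimension as a prospective application. High-dimensional guarantees are available for penalized methods (Wan and Zhou, 2023; Lederer and Oesting, 2023), and Améndola et al. (2026) study how many observations are needed for the completion to exist. In the Gaussian case, the entrywise bounds of Ravikumar et al. (2011) depend on the maximum row sum of an inverse Hessian, which is left as a model parameter. Pavez (2022) treats Laplacian models in Stein loss. General likelihood theory asks for a sample size that exceeds the number of parameters, here $|E|$ (Portnoy, 1988; Ostrovskii and Bach, 2021; Spokoiny, 2024). None of these results says when the completion stays entrywise consistent as $d$ grows.

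This paper makes three contributions. Firstly, Theorem 3.3 shows that on lattice-like graphs, including grids of any fixed spatial dimension, the completion amplifies errors by a factor that does not depend on $d$. It requires no spectral gap, sign constraint or incoherence condition. Every fixed model satisfies its assumptions, so it contains the consistency theorem of Hentschel et al. (2025).

Secondly, Theorem 4.3 gives matching upper and lower bounds for the completed empirical variogram over all graphs and all parameters. The critical number of exceedances is $\sqrt{d|E|}$. For dense graphs this is of order $d^{3/2}$, far below the number of parameters. It is also far above the order $\log d$ that suffices for the empirical variogram itself, so imposing the correct graph by completion can destroy consistency.

Thirdly, Proposition 4.5 gives a tuning-free convex program that lowers the requirement from $\sqrt{d|E|}$ to $d$ on every graph. The proofs are in the supplementary material.

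## 2 Extremal graphical models

### 2.1 Hüsler–Reiss distributions

The following facts can be found in Hentschel et al. (2025). Let $V$ be a set of $d\ge2$ nodes. Let $\mathcal D_d$ be the set of symmetric matrices $\Gamma$ with zero diagonal and $v^\top\Gamma v<0$ for all non-zero $v\perp\mathbf 1$. With $\Pi$ the orthogonal projection onto $\mathbf 1^\perp$, put
$$\Sigma=\Pi(-\Gamma/2)\Pi,\qquad \Theta=\Sigma^+ .$$
The map $\Gamma\mapsto\Theta$ is a bijection onto the positive semi-definite matrices with kernel spanned by $\mathbf 1$. Its inverse is $\Gamma_{ij}=b_{ij}^\top\Theta^+b_{ij}$, where $b_{ij}$ is the difference of the $i$th and $j$th unit vectors.

Let $Y$ be Hüsler–Reiss Pareto distributed with parameter $\Gamma$, on the exponential scale. Then $\max_kY_k>0$, and $\mathbb P(Y_k>0)$ does not depend on $k$. Given $Y_k>0$, the variable $Y_k$ is standard exponential and $(Y_i-Y_k)_{i\ne k}$ is Gaussian, with means $-\Gamma_{ik}/2$ and covariances $b_{ik}^\top\Sigma b_{jk}$. The inverse of this covariance matrix is $\Theta$ with its $k$th row and column removed.

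### 2.2 Graphical completions

Throughout, $G=(V,E)$ is connected and edges are unordered pairs. For $e=\{i,j\}$ we write $\Gamma_e$ and $b_e$, with an arbitrary orientation. The graphical models on $G$ form the set
$$\mathcal D_G=\{\Gamma\in\mathcal D_d:\ \Theta_{ij}=0\text{ for all }i\neq j\text{ with }\{i,j\}\notin E\}.$$
Equivalently, $\Theta$ is a linear combination of the matrices $b_eb_e^\top$, $e\in E$.

Given numbers $(\widehat\Gamma_e)_{e\in E}$, at most one matrix in $\mathcal D_G$ takes these values on the edges, and one does as soon as some matrix in $\mathcal D_d$ does (Hentschel et al., 2025, Section 4). This matrix is the completion $\widehat\Gamma^G$, and $\widehat\Theta^G$ is its precision matrix. Since the entries of a large variogram can have very different sizes, we use the relative loss
$$\ell(\Gamma',\Gamma)=\max_{i\ne j}\big|\Gamma'_{ij}/\Gamma_{ij}-1\big|,$$
with the value $\infty$ if the estimator does not exist.

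### 2.3 Standardized coordinates

Fix $\Gamma\in\mathcal D_G$. We work with symmetric operators on $\mathbf 1^\perp$, with identity $I$ and inner product $\langle X,X'\rangle=\operatorname{tr}(X^\top X')$. The operator, Frobenius and Schatten 4-norms are $\|X\|$, $\|X\|_F$ and $\|X\|_4=\|X^2\|_F^{1/2}$. Define
$$u_{ij}=\Gamma_{ij}^{-1/2}\Sigma^{1/2}b_{ij},\qquad \mathcal K=\operatorname{span}\{u_eu_e^\top:e\in E\}.$$
The $u_{ij}$ are unit vectors. The space $\mathcal K$ has dimension $|E|$ and contains $I=\Sigma^{1/2}\Theta\Sigma^{1/2}$. Let $P$ and $P^\perp$ be the orthogonal projections onto $\mathcal K$ and its complement. For positive definite $K\in\mathcal K$, the matrix $\Theta^{1/2}K\Theta^{1/2}$ is the precision matrix of some $\Gamma'\in\mathcal D_G$, and
$$\Gamma'_{ij}/\Gamma_{ij}=u_{ij}^\top K^{-1}u_{ij}.\tag{1}$$

## 3 Stability of matrix completions

The results of this section are deterministic and apply to any estimator on the edges.

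### 3.1 Lattice-like graphs

Let $B(x,r)$ be the closed ball for the graph distance, $v(x,r)$ its cardinality, and $E(x,r)$ the set of edges with both ends in it. The average of $f\in\mathbb R^V$ over a set $B$ is $f_B$, and $L=\sum_{e\in E}b_eb_e^\top$ is the graph Laplacian.

**Definition 3.1.** Let $D\ge2$ and $\tau\geq1$. The graph $G$ is *$D$-lattice-like* if, for all $x\in V$, all real $r>0$ and all $f\in\mathbb R^V$,
$$v(x,2r)\le D\,v(x,r),\qquad \sum_{y\in B(x,r)}|f_y-f_{B(x,r)}|\le Dr\sum_{e\in E(x,Dr)}|b_e^\top f|.\tag{2}$$
A model $\Gamma\in\mathcal D_G$ is *$\tau$-elliptic* if $aL\preceq\Theta\preceq\tau aL$ for some scale $a>0$.

The conditions in (2) are volume doubling and the $\ell^1$ Poincaré inequality. Taking $r=1/2$ shows that all degrees are less than $D$.

**Example 3.2.** A box in $\mathbb Z^p$ with arbitrary side lengths and nearest-neighbor edges is lattice-like, with $D$ depending only on $p$. Indeed, balls are comparable to sub-boxes, on which the Poincaré inequality follows from the one on a path, applied in each coordinate. Adding edges of bounded length, such as diagonals, changes distances by a bounded factor and preserves the property.

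A model is $\tau$-elliptic if $-\Theta_{ij}\in[a,\tau a]$ on all edges, but the definition also allows zero and positive entries. On large grids the smallest non-zero eigenvalue of $\Theta/a$ tends to zero, so these models are arbitrarily ill-conditioned.

**Theorem 3.3.** *There is a constant $C$, depending only on $D$ and $\tau$, with the following property. Let $G$ be $D$-lattice-like and let $\Gamma\in\mathcal D_G$ be $\tau$-elliptic. If*
$$\varepsilon:=\max_{e\in E}\big|\widehat\Gamma_e/\Gamma_e-1\big|\le 1/C,$$
*then the completion exists, and*
$$\varepsilon\le\ell(\widehat\Gamma^G,\Gamma)\le C\varepsilon,\qquad (1-C\varepsilon)\Theta\preceq\widehat\Theta^G\preceq(1+C\varepsilon)\Theta .$$

The main step is to bound the row sums of the inverse Hessian of the log-determinant independently of $d$. We obtain off-diagonal decay of the Hessian by the hole-filling method of Widman (1971), and pass to the inverse by an argument from the theory of Wiener's lemma (Brandenburg, 1975; Barnes, 1987; Sun, 2007). The concluding use of Brouwer's theorem follows Ravikumar et al. (2011). We make no attempt to optimize $C$.

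### 3.2 General graphs

On a general graph we measure the edge errors through the unique $\Delta\in\mathcal K$ such that
$$u_e^\top\Delta u_e=\widehat\Gamma_e/\Gamma_e-1,\qquad e\in E.$$
The usual self-concordance argument requires $\|\Delta\|_F$ to be small. The next result only needs $\|\Delta\|_4$, which can be much smaller.

**Proposition 3.4.** *Let $G$ be any connected graph and $\Gamma\in\mathcal D_G$. If $\delta:=\|\Delta\|_4^2\le1/100$, then the completion exists. For all $i\ne j$, the error $\rho_{ij}=\widehat\Gamma^G_{ij}/\Gamma_{ij}-1$ satisfies*
$$|\rho_{ij}-u_{ij}^\top\Delta u_{ij}|\le2\delta,\qquad \big|\rho_{ij}-u_{ij}^\top\{\Delta+P^\perp(\Delta^2)\}u_{ij}\big|\le7\delta^{3/2}.$$

## 4 Statistical inference

### 4.1 Consistency on lattice-like graphs

Consider a sequence of $\tau$-elliptic models on $D$-lattice-like graphs, where $D$, $\tau$ and the scale $a$ are fixed and $d$ is arbitrary. Since $\Gamma_e\ge2/\|\Theta\|\ge1/(\tau aD)$, Theorem 3.3 immediately gives the following.

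**Corollary 4.1.** *If $\max_{e\in E}|\widehat\Gamma_e-\Gamma_e|\to0$ in probability, then the completion exists with probability tending to one, and $\ell(\widehat\Gamma^G,\Gamma)\to0$ in probability at least as fast.*

Every connected graph is $d$-lattice-like, and every model on it is $\tau$-elliptic for some $\tau$. For a constant sequence of models, the corollary is thus the consistency theorem of Hentschel et al. (2025, Section 5). As in that paper, $G$ may be replaced by any estimate $\widehat G$ with $\mathbb P(\widehat G=G)\to1$.

For a concrete estimator, suppose that we observe $N$ independent copies of a vector $X$ in the domain of attraction of $Y$, with unknown continuous margins $F_i$ and $d\ge3$. For each edge $e$ choose a set $J_e\supset e$ of three nodes. Assume that there are fixed $K_1,\xi>0$ such that, for every ordering $J$ of every $J_e$,
$$\sup_{x\in[0,1/q]^2\times[0,1]}\big|q^{-1}\mathbb P\{F_J(X_J)>1-qx\}-R_J(x)\big|\le K_1q^\xi,\qquad 0<q\le1,\tag{3}$$
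where $R_J$ is the tail copula of $X_J$. Let $\widehat\Gamma_e$ be the corresponding entry of the rank-based empirical variogram of $X_{J_e}$ with $n$ exceedances per coordinate, where $N^\zeta\le n\le N/2$ for a fixed $\zeta\in(0,1)$.

Theorem 1 of Engelke, Lalancette and Volgushev (2021), applied to $X_{J_e}$, states that for $0\le\lambda\le\sqrt n/(\log N)^4$,
$$\mathbb P\Big[|\widehat\Gamma_e-\Gamma_e|>C\log^2(N/n)\big\{(n/N)^\xi+(1+\lambda)/\sqrt n\big\}\Big]\le Ce^{-c\lambda^2},$$
with $c,C>0$ depending only on $K_1,\xi,\zeta$. Taking $\lambda$ to be a large multiple of $\sqrt{\log d}$ and summing over the at most $Dd$ edges proves the next result.

**Corollary 4.2.** *If (3) holds, $n/N\to0$ and $\log d=o(n/(\log N)^8)$, then*
$$\ell(\widehat\Gamma^G,\Gamma)=O_{\mathbb P}\Big[\log^2(N/n)\big\{(n/N)^\xi+\sqrt{\log d/n}\big\}\Big]=o_{\mathbb P}(1).$$

Condition (3) need only involve triples of neighboring nodes. The conclusion covers all pairs, including distant ones whose extremal dependence is arbitrarily weak.

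### 4.2 The consistency threshold for general graphs

We now drop all assumptions on $G$ and $\Gamma$, and observe independent copies $Y^1,\dots,Y^N$ of $Y$ itself. Let $\mathcal I_k=\{t:Y^t_k>0\}$, and let $\widehat\Gamma^{(k)}_{ij}$ be the unbiased sample variance of $(Y_i^t-Y^t_j)_{t\in\mathcal I_k}$. The empirical variogram is $\widehat\Gamma=d^{-1}\sum_k\widehat\Gamma^{(k)}$ (Engelke and Volgushev, 2022). Its completion is the surrogate maximum likelihood estimator of Hentschel et al. (2025). Define the worst-case risk
$$\mathcal R(n,d,m)=\sup\ \mathbb E\min\{1,\ell(\widehat\Gamma^G,\Gamma)\}.$$
The supremum runs over connected graphs with $d$ nodes and at most $m$ edges, over $\Gamma\in\mathcal D_G$, and over sample sizes with $N\,\mathbb P(Y_k>0)\ge n$. Thus each coordinate has at least $n$ exceedances on average.

**Theorem 4.3.** *There are absolute constants $c,C>0$ such that, for all integers $n\ge1$ and $2d\le m\le d(d-1)/2$,*
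$$c\min\Big\{1,\sqrt{\frac{\log d}n}+\frac{\sqrt{dm}}n\Big\}\le\mathcal R(n,d,m)\le C\min\Big\{1,\sqrt{\frac{\log d}n}+\frac{\sqrt{dm}}n\Big\}.$$
*In particular, $\mathcal R(n,d,m)\to0$ if and only if $n/\sqrt{dm}\to\infty$. The upper bound also holds for $d-1\le m<2d$.*

The term $\sqrt{dm}/n$ is a bias. For an orthonormal basis $(F_a)$ of $\mathcal K$, put
$$M=\sum_aF_a^2,\qquad\kappa=\|M\|_F,\qquad\beta=\max_{i\ne j}|u_{ij}^\top P^\perp(M)u_{ij}|.\tag{4}$$
These quantities do not depend on the basis. For a sample covariance with $n$ degrees of freedom, the quadratic term in Proposition 3.4 has mean $2P^\perp(M)/n$. We prove the upper bound for each model with $\kappa$ in place of $\sqrt{dm}$, and we construct models in which $\beta$ is of order $\sqrt{dm}$. In these models many nuisance parameters each add a bias of order $1/n$, as in Neyman and Scott (1948), and a Hadamard pattern of missing edges amplifies their effect on one entry.

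**Remark 4.4.** To deal with the average over $k$, the proof of the lower bound uses the models $t\Gamma$ with $t$ small. For a single $\widehat\Gamma^{(k)}$, given $n+1$ exceedances, the same lower bound holds for every $t>0$. We do not claim Theorem 4.3 for rank-based estimators.

### 4.3 A convex alternative to completion

The threshold of Theorem 4.3 is specific to the completion. In the same setting, let $\widehat\Sigma=\Pi(-\widehat\Gamma/2)\Pi$. On the convex cone of precision matrices $\Theta'$ of models in $\mathcal D_G$, consider the convex function
$$\Phi(\Theta')=\max_{i\ne j}\frac{\max\{b_{ij}^\top(\Theta')^+b_{ij},\ b_{ij}^\top\widehat\Sigma\,\Theta'\,\widehat\Sigma\, b_{ij}\}}{\widehat\Gamma_{ij}}.$$

**Proposition 4.5.** *Let $\widetilde\Gamma\in\mathcal D_G$ be an estimator whose precision matrix minimizes $\Phi$ up to an error of $1/N$. There is an absolute constant $C$ such that, for every connected $G$, every $\Gamma\in\mathcal D_G$ and $N\,\mathbb P(Y_k>0)\ge n\geq1$,*
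$$\mathbb E\min\{1,\ell(\widetilde\Gamma,\Gamma)\}\le C\big(\sqrt{\log d/n}+d/n\big).$$

For dense graphs and $d\ll n\ll d^{3/2}$, this estimator is uniformly consistent while the completion is not.

# Supplementary material

## S.1 Proofs of the stability results

For $\|X\|<1$ put $\Xi(X)=X^2(I-X)^{-1}$, so that
$$(I-X)^{-1}=I+X+\Xi(X).\tag{5}$$

### S.1.1 Proof of Theorem 3.3

The statement is invariant under rescaling, so assume $L\preceq\Theta\preceq\tau L$. Then $\|\Theta\|\le2\tau D$. All constants in this subsection depend only on $D$ and $\tau$. We begin with two lemmas.

**Lemma S.1.** *There are $C$ and $\gamma\in(0,1]$ such that the following holds. If $R\ge1$, $B(x,R)\ne V$, and $\Theta h$ vanishes on $B(x,R)$, then*
$$\sum_{e\in E(x,1)}(b_e^\top h)^2\le CR^{-2\gamma}\,h^\top Lh.$$

*Proof.* Write $g_e=|b_e^\top h|$ and $\mathcal E(s)=\sum_{e\in E(x,s)}g_e^2$. Let $1\le\rho\le r$ be powers of two with $6Dr\le R$. After subtracting a constant, we may assume $h_{B(x,2r)}=0$.

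*Step 1: a Caccioppoli inequality.* Let $\varphi_y=\min\{1,(2-\operatorname{dist}(x,y)/r)_+\}$. Expanding both quadratic forms over the edges gives
$$(\varphi h)^\top\Theta(\varphi h)-(\varphi^2h)^\top\Theta h=-\sum_{\{i,j\}\in E}\Theta_{ij}h_ih_j(\varphi_i-\varphi_j)^2.$$
The second term on the left is zero. Only edges in $E(x,2r)$ contribute on the right, and $|\varphi_i-\varphi_j|\le1/r$. Since $L\preceq\Theta$ and the degrees are bounded,
$$\mathcal E(r)\le(\varphi h)^\top\Theta(\varphi h)\le Cr^{-2}\sum_{y\in B(x,2r)}h_y^2.\tag{6}$$

*Step 2: a pointwise bound.* We telescope as in Hajłasz and Koskela (2000). Define
$$(\mathcal A_tg)_y=v(y,t)^{-1}\sum_{e\in E(y,Dt)}g_e.$$
By (2), any $B'\subset B(y,t)$ with $|B'|\ge D^{-2}v(y,t)$ satisfies $|h_{B'}-h_{B(y,t)}|\le D^3t(\mathcal A_tg)_y$. For $y\in B(x,2r)$, use this with $B'=B(y,t/2)$ for $t=1,2,4,\dots,4r$, and with $B'=B(x,2r)$ for $t=4r$. Since $B(y,1/2)=\{y\}$, we get
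$$|h_y|\le C\sum_{t=1,2,4,\dots,4r}t\,(\mathcal A_tg)_y.\tag{7}$$
Only edges in $E(x,6Dr)$ occur in this sum.

*Step 3: the norms of the averages.* By doubling, the non-negative matrix $\mathcal A_t$ has row and column sums at most $C$. Schur's test gives $\|\mathcal A_t\|\le C$.

Let $\mathcal A'_t$ consist of the columns indexed by $E(x,\rho)$, and let $\rho\le t\le4r$. A non-zero row $y$ has $\operatorname{dist}(x,y)\le(D+1)t$, so its sum is at most $Cv(x,\rho)/v(x,t)$. To bound this ratio, take an integer $s\geq1$ with $3s\le R$. Since $B(x,R)\neq V$, there is a node $z$ at distance $3s$ from $x$. The ball $B(z,s)$ lies in $B(x,4s)\setminus B(x,s)$, and $v(x,s)\le v(z,4s)\le D^2v(z,s)$. Hence $v(x,4s)\ge(1+D^{-2})v(x,s)$. Iterating this and applying Schur's test, we obtain
$$\|\mathcal A'_t\|\le C(\rho/t)^\nu$$
for a constant $\nu\in(0,1/2]$. For $t<\rho$ this bound follows from $\|\mathcal A_t\|\le C$.

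*Step 4: filling the hole.* In (7), split $g$ into its parts on $E(x,\rho)$ and on $E(x,6Dr)\setminus E(x,\rho)$. The dyadic sums satisfy $\sum_tt\le8r$ and $\sum_tt(\rho/t)^\nu\le Cr(\rho/r)^\nu$. Therefore (6) yields
$$\mathcal E(\rho)\le\mathcal E(r)\le C_1(\rho/r)^{2\nu}\mathcal E(\rho)+C_1\{\mathcal E(6Dr)-\mathcal E(\rho)\}.$$
Fix the ratio $r/\rho$ so that $C_1(\rho/r)^{2\nu}\le1/2$, and fix a power of two $K_0\ge6Dr/\rho$. Then
$$\mathcal E(\rho)\le\frac{C_1}{C_1+1/2}\,\mathcal E(K_0\rho)\qquad\text{whenever }K_0\rho\le R.$$
Iterating over $\rho=1,K_0,K_0^2,\dots$ proves the lemma. ∎

Define the $E\times E$ matrices $T$ and $H$ by $T_{ef}=b_e^\top\Sigma b_f$ and $H_{ef}=T_{ef}^2$. For $w\in\mathbb R^E$, put $Q(w)=\sum_ew_eb_eb_e^\top$ and $X(w)=\Sigma^{1/2}Q(w)\Sigma^{1/2}\in\mathcal K$.

**Lemma S.2.** *The matrix $H$ is invertible, and there is a constant $\Lambda\ge1$ such that $\|H^{-1}w\|_\infty\le\Lambda\|w\|_\infty$ for all $w$.*

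*Proof.* *Step 1: the spectrum.* The non-zero eigenvalues of $T$ are those of $\Sigma^{1/2}L\Sigma^{1/2}\preceq I$. Hence $\|T\|\le1$, and the row sums $(T^2)_{ee}$ of $H$ are at most one. On the other hand,
$$w^\top Hw=\|X(w)\|_F^2\ge\frac{\|Q(w)\|_F^2}{\|\Theta\|^2}\ge\frac{\|w\|_2^2}{2\tau^2D^2}.$$
Thus $A=\mathrm{Id}-H$ satisfies $\|A\|\le q:=1-1/(2\tau^2D^2)$.

*Step 2: off-diagonal decay.* Choose an endpoint $x_e$ of each edge and set $\operatorname{dist}(e,f)=\operatorname{dist}(x_e,x_f)$. Let $R\ge1$, and let $z\in\mathbb R^E$ be a unit vector supported on $\{f:\operatorname{dist}(e,f)>R+1\}$, if this set is non-empty. Put $h=\Sigma\sum_fz_fb_f$. Then $\Theta h=\sum_fz_fb_f$ vanishes on $B(x_e,R)\ne V$, and $h^\top Lh=\|Tz\|_2^2\le1$. Lemma S.1 gives $(Tz)_e^2\le CR^{-2\gamma}$. Maximizing over $z$, we find
$$\sum_{f:\operatorname{dist}(e,f)>R+1}H_{ef}\le CR^{-2\gamma}.$$
For a symmetric $E\times E$ matrix $Z$, let
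$$\|Z\|_{(s)}=\max_e\sum_f|Z_{ef}|\{1+\operatorname{dist}(e,f)\}^s.$$
Summing over dyadic ranges of distances shows that $\|A\|_{(\gamma)}\le C$.

*Step 3: inversion.* Because $t\mapsto t^\gamma$ is subadditive,
$$\|Z^2\|_{(\gamma)}\le2\|Z\|_{(\gamma)}\|Z\|_{(0)}.$$
By doubling, at most $CR^p$ edges lie within distance $R\ge1$ of a given edge, where $p=\log_2D$. The Cauchy–Schwarz inequality therefore gives
$$\|Z\|_{(0)}\le CR^{p/2}\|Z\|+R^{-\gamma}\|Z\|_{(\gamma)}.$$
For $Z\ne0$ choose $R^{\gamma+p/2}=\|Z\|_{(\gamma)}/\|Z\|\ge1$. With $\omega=\gamma/(\gamma+p/2)\in(0,1)$, we obtain
$$\|Z^2\|_{(\gamma)}\le C\|Z\|^\omega\|Z\|_{(\gamma)}^{2-\omega}.$$
The numbers $\alpha_j=q^{-2^j}\|A^{2^j}\|_{(\gamma)}$ thus satisfy $\alpha_0\le C$ and $\alpha_{j+1}\le C\alpha_j^{2-\omega}$. Consequently,
$$\|A^{2^j}\|_{(0)}\le q^{2^j}\exp\{C(2-\omega)^j\},$$
which is at most $1/2$ for some $j$ depending only on $D$ and $\tau$. Since $\|\cdot\|_{(0)}$ is submultiplicative and $\|A\|_{(0)}\le2$, the series $H^{-1}=\sum_{i\ge0}A^i$ is bounded in this norm by a constant. ∎

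*Proof of Theorem 3.3.* Let $\varepsilon\le1/(8\Lambda^2)$ and consider the cube $\|w\|_\infty\le2\Lambda\varepsilon$. Since $\pm Q(w)\preceq\|w\|_\infty L\preceq\|w\|_\infty\Theta$, on this cube we have
$$\|X(w)\|\le2\Lambda\varepsilon\le1/4,\qquad\|\Xi(X(w))\|\le8\Lambda^2\varepsilon^2\le\varepsilon.$$
Also $\Gamma_e=T_{ee}\le1$. By Lemma S.2, the continuous map
$$w\mapsto H^{-1}\big(\widehat\Gamma_e-\Gamma_e-\Gamma_e\,u_e^\top\Xi(X(w))u_e\big)_{e\in E}$$
sends the cube into itself, so it has a fixed point $w$. By (1) and (5), the model given by $K=I-X(w)$ has edge values
$$\Gamma_e+(Hw)_e+\Gamma_e\,u_e^\top\Xi(X(w))u_e=\widehat\Gamma_e.$$
It is therefore the completion. The bounds $\|K-I\|\le2\Lambda\varepsilon$ and $\|K^{-1}-I\|\le4\Lambda\varepsilon$ give the upper estimates with $C=8\Lambda^2$. The inequality $\ell\ge\varepsilon$ holds because the completion keeps the edge values. ∎

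### S.1.2 Proof of Proposition 3.4

Let $Z\in\mathcal K$ with $\|Z\|_F\le2\delta$, and put $X=\Delta-Z$. Then $\|X\|\le\|X\|_4\le1.2\,\delta^{1/2}\le0.12$, and
$$\|\Xi(X)\|_F\le\frac{\|X\|_4^2}{1-\|X\|}\le2\delta.$$
By Brouwer's theorem, $Z\mapsto P\,\Xi(\Delta-Z)$ has a fixed point in this ball. At the fixed point, $K=I-X\in\mathcal K$ is positive definite, and (5) becomes
$$K^{-1}=I+\Delta+P^\perp\Xi(X).$$
The last term is orthogonal to $u_eu_e^\top$ for $e\in E$. By (1), $K$ defines the completion, and the first bound follows. For the second, note that
$$\Xi(X)-\Delta^2=-XZ-Z\Delta+X\,\Xi(X).$$
The Frobenius norm of the right-hand side is at most $(1.2+1+1.2)\delta^{1/2}\cdot2\delta\le7\delta^{3/2}$. ∎

## S.2 Proofs of the statistical results

From now on, constants are absolute.

### S.2.1 Wishart variograms

Say that $S\sim\mathcal W_n$ if $S$ is distributed as $n^{-1}\sum_{t\le n}x_tx_t^\top$, for independent standard Gaussian vectors $x_t$ in $\mathbf 1^\perp$. Let $\mathfrak r_n(G,\Gamma)$ be the value of $\mathbb E\min\{1,\ell(\widehat\Gamma^G,\Gamma)\}$ when $\widehat\Gamma_{ij}=\Gamma_{ij}u_{ij}^\top Su_{ij}$. In this case $\Delta=P(S-I)$.

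Recall (4). Over an orthonormal basis of all symmetric operators on $\mathbf 1^\perp$, the squares sum to $(d/2)I$. Hence $0\preceq M\preceq(d/2)I$. As $\operatorname{tr}M=|E|$, it follows that
$$\kappa^2\le d|E|/2.\tag{8}$$

**Lemma S.3.** *Let $S\sim\mathcal W_n$ and $\Delta=P(S-I)$. Then $\mathbb E\Delta^2=2M/n$. If $n\ge\kappa$, then $\mathbb E\|\Delta\|_4^4\le(12\kappa/n)^2$.*

*Proof.* The coefficients $\langle F_a,S-I\rangle$ are uncorrelated with variance $2/n$, which gives the first claim.

For the second we use Gaussian decoupling and the fourth-moment computation behind the non-commutative Khintchine inequality. Let $(x_t')$ be an independent copy of $(x_t)$. The vectors $g_t=(x_t+x_t')/\sqrt2$ and $h_t=(x_t-x'_t)/\sqrt2$ are independent standard Gaussian, and $x_tx_t^\top-x'_tx_t'^\top=g_th_t^\top+h_tg_t^\top$. By Jensen's inequality,
$$\mathbb E\operatorname{tr}\Delta^4\le\mathbb E\operatorname{tr}\Delta_*^4,\qquad\Delta_*=\frac2n\sum_t\sum_a(g_t^\top F_ah_t)F_a.$$
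Given $(h_t)$, we can write $\Delta_*=\sum_i\xi_iB_i$ with independent standard normal $\xi_i$ and symmetric $B_i$. Wick's formula and the inequality $\operatorname{tr}(B_iB_jB_iB_j)\le\operatorname{tr}(B_i^2B_j^2)$ yield
$$\mathbb E_g\operatorname{tr}\Delta_*^4\le3\|\mathbb E_g\Delta_*^2\|_F^2=\frac{48}{n^2}\|\Upsilon(S_h)\|_F^2,$$
where $S_h=n^{-1}\sum_th_th_t^\top$ and $\Upsilon(X)=\sum_{a,b}\langle F_aF_b,X\rangle F_aF_b$.

We have $\Upsilon(I)=M$, and $\operatorname{Var}\langle X,S_h\rangle\le2\|X\|_F^2/n$ for every $X$. Therefore
$$\mathbb E\|\Upsilon(S_h)\|_F^2\le\kappa^2+2\|\Upsilon\|_{\rm HS}^2/n.$$
Bessel's inequality in the index $c'$ gives
$$\|\Upsilon\|_{\rm HS}^2=\sum_{a,b,c,c'}\{\operatorname{tr}(F_bF_aF_cF_{c'})\}^2\le\sum_{a,b,c}\|F_bF_aF_c\|_F^2=\sum_a\operatorname{tr}(F_aMF_aM)\le\operatorname{tr}M^3\le\kappa^3.$$
Hence $\mathbb E\operatorname{tr}\Delta^4\le48n^{-2}(\kappa^2+2\kappa^3/n)\le144\kappa^2/n^2$. ∎

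**Lemma S.4.** *If $n\ge\kappa$, then $\mathfrak r_n(G,\Gamma)\ge2\beta/n-110\,(12\kappa/n)^{3/2}$.*

*Proof.* Let $(i,j)$ attain $\beta$, and put $\sigma=u_{ij}^\top\{\Delta+P^\perp(\Delta^2)\}u_{ij}$. By Lemma S.3, $|\mathbb E\sigma|=2\beta/n$. In the notation of Proposition 3.4, let $\rho=\rho_{ij}$ if $\delta\le1/100$, and $\rho=0$ otherwise. Then $|\rho|\le\min\{1,\ell(\widehat\Gamma^G,\Gamma)\}$.

If $\delta\le1/100$, we have $|\rho-\sigma|\le7\delta^{3/2}$. Otherwise $|\rho-\sigma|\le\delta^{1/2}+\delta\le110\,\delta^{3/2}$. Thus
$$\mathfrak r_n\ge|\mathbb E\rho|\ge2\beta/n-110\,(\mathbb E\delta^2)^{3/4},$$
and Lemma S.3 completes the proof. ∎

### S.2.2 Models with large bias

**Lemma S.5.** *Let $r\geq1$ be a power of two and $s\ge r$ an integer. There is a model on a connected graph with at most $7s$ nodes and at most $20rs$ edges such that*
$$\beta\ge s\sqrt r/4096,\qquad\kappa\le9s\sqrt r.$$

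*Proof.* *Step 1: a core model.* Take nodes $0,1,2$ and three further sets $A,W,A'$ of $r$ nodes each. Let $O$ be the Sylvester–Hadamard matrix of order $r$ divided by $\sqrt r$. It is orthogonal, and a proportion $\pi\in[1/2,1]$ of its entries equals $r^{-1/2}$. The graph contains all pairs except those in
$$\mathcal N=\big\{\{1,2\}\big\}\cup\big\{\{a,a'\}:a\in A,\ a'\in A',\ O_{aa'}>0\big\}.$$
Put $\theta=1/4$. Let $\Omega$ be the symmetric block tridiagonal matrix with blocks ordered as $1,A,W,A',2$, with identity blocks on the diagonal, and with
$$\Omega_{1A}=\theta r^{-1/2}\mathbf 1^\top,\qquad\Omega_{AW}=\theta I_r,\qquad\Omega_{WA'}=\theta O,\qquad\Omega_{A'2}=\theta r^{-1/2}\mathbf 1.$$
Each of these blocks has norm $\theta$, so the spectrum of $\Omega$ lies in $[1/2,3/2]$. Extend $\Omega$ to $\Theta$ by a row and column for node $0$ that make all row sums zero. This defines a model on the graph, with $\Gamma_{12}\le4$.

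Let $\Psi$ have columns $\psi_i=\Sigma^{1/2}b_{i0}$, $i\ne0$, so that $\Psi^\top\Psi=\Omega^{-1}$. Every symmetric operator can be written uniquely as $X=\Psi X^\sharp\Psi^\top$, where $X^\sharp=\Omega\Psi^\top X\Psi\Omega$. Since $0$ is adjacent to all nodes, $X\in\mathcal K$ if and only if $X^\sharp$ vanishes on $\mathcal N$. Likewise, $X\perp\mathcal K$ if and only if $\Psi^\top X\Psi$ is supported on $\mathcal N$.

*Step 2: an explicit projection.* Put $U=\{1,2\}\cup A\cup A'$, and let $\Pi_U$ be the orthogonal projection onto the span of $(\psi_i)_{i\in U}$. Then $\Pi_U^\sharp$ is the Schur complement $\Omega_{UU}-\Omega_{UW}\Omega_{WU}$, padded with zeros. Its entry at $\{1,2\}$ is zero, and its other entries on $\mathcal N$ equal $-\theta^2r^{-1/2}$.

The matrix $Z=\Psi^\top P^\perp(\Pi_U)\Psi$ is supported on $\mathcal N$, and $\Omega Z\Omega$ agrees with $\Pi_U^\sharp$ on $\mathcal N$. These equations read
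$$Z_{12}+\frac{\theta^2}r\sum_{a\in A,\,a'\in A'}Z_{aa'}=0,\qquad Z_{aa'}+\frac{\theta^2}rZ_{12}=-\frac{\theta^2}{\sqrt r}\quad\text{if }O_{aa'}>0.$$
They give $Z_{12}=\pi\theta^4\sqrt r/(1-\pi\theta^4)\ge\sqrt r/512$. As $Z_{11}=Z_{22}=0$,
$$|u_{12}^\top P^\perp(\Pi_U)u_{12}|=2Z_{12}/\Gamma_{12}\ge\sqrt r/1024.\tag{9}$$

*Step 3: nuisance nodes.* Add $s$ nodes, each adjacent exactly to $U\cup\{0\}$, and replace $\Omega$ by $\Omega\oplus I_s$. The old vectors $\psi_i$ keep their Gram matrix, so we identify them with their previous versions. The new vectors $\psi_y$ are orthonormal and orthogonal to the old ones.

An orthonormal basis of the new space $\mathcal K$ consists of the old basis, the operators $\psi_y\psi_y^\top$, and the operators $(\psi_yz^\top+z\psi_y^\top)/\sqrt2$, where $z$ runs through an orthonormal basis of the range of $\Pi_U$. Therefore
$$M_{\rm new}=M_{\rm old}+\frac s2\Pi_U+\Big(1+\frac{|U|}2\Big)\sum_y\psi_y\psi_y^\top.$$
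The last term lies in $\mathcal K$, and $P^\perp$ acts on the first two terms as it did before. By (9), the values of $u_{12}^\top P^\perp(M)u_{12}$ in the two models differ by at least $s\sqrt r/2048$. One of the two models thus has $\beta\ge s\sqrt r/4096$.

Both have at most $3r+3+s\le7s$ nodes and at most $\binom{3r+3}2+s(2r+3)\le20rs$ edges. The bound on $\kappa$ follows from (8). ∎

### S.2.3 Proof of Theorem 4.3

Put $n_k=|\mathcal I_k|-1$. By Section 2.1, $\widehat\Gamma^{(k)}_{ij}=\Gamma_{ij}u_{ij}^\top S_ku_{ij}$, where $S_k\sim\mathcal W_{n_k}$ conditionally on $\mathcal I_k$, provided $n_k\geq1$. For the empirical variogram we thus have $\Delta=d^{-1}\sum_k\Delta_k$ with $\Delta_k=P(S_k-I)$. No independence between different $k$ will be needed.

*Upper bound.* By (8), it suffices to bound the risk by $C(\sqrt{\log d/n}+\kappa/n)$. We may assume $n\ge16(\log d+\kappa)$, since the bound is trivial otherwise. By Chernoff's inequality, the event $\mathcal G=\{\min_k|\mathcal I_k|>n/2\}$ satisfies
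$$\mathbb P(\mathcal G^c)\le de^{-n/8}\le e^{-n/16}.$$
Moreover, $|\mathcal I_k|>n/2$ implies $n_k\ge n/4\ge\kappa$.

By Proposition 3.4,
$$\min\{1,\ell(\widehat\Gamma^G,\Gamma)\}\le\phi(\Delta):=\max_{i\ne j}|u_{ij}^\top\Delta u_{ij}|+100\|\Delta\|_4^2.$$
Since $\phi$ is convex and non-negative, the risk is at most
$$e^{-n/16}+\frac1d\sum_k\mathbb E\big[\phi(\Delta_k);\,|\mathcal I_k|>n/2\big].\tag{10}$$
In the $k$th term, condition on $\mathcal I_k$. Lemma S.3 bounds the mean of $\|\Delta_k\|_4^2$ by $48\kappa/n$.

Next, $u_{ij}^\top\Delta_ku_{ij}=\langle P(u_{ij}u_{ij}^\top),S_k-I\rangle$ and $\|P(u_{ij}u_{ij}^\top)\|_F\le1$. After diagonalization, this variable has the form $n_k^{-1}\sum_{t\le n_k}\sum_l\lambda_l(\xi_{tl}^2-1)$, with independent standard normal $\xi_{tl}$ and $\sum_l\lambda_l^2\le1$. Bernstein's inequality and a union bound over pairs show that the maximum in $\phi(\Delta_k)$ has mean at most $C\sqrt{\log d/n}$. Inserting both bounds in (10) proves the upper bound.

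*Lower bound, Step 1: reduction to Wishart variograms.* We claim that $\mathcal R(n,d,m)\ge\mathfrak r_n(G,\Gamma)$ for every model with $d$ nodes and at most $m$ edges. Sample $N=n+1$ observations with parameter $t\Gamma$, and let $t\downarrow0$. By Section 2.1, $\mathbb P(\min_iY_i>0\mid Y_k>0)\to1$ for each $k$, and so $\mathbb P(\min_iY_i>0)\to1$.

It follows that $N\,\mathbb P(Y_k>0)\ge n$ for small $t$. It also follows that, with probability tending to one, all $\mathcal I_k$ equal $\{1,\dots,N\}$ and all $S_k$ coincide. The law of $d^{-1}\sum_kS_k$ therefore converges to $\mathcal W_n$ in total variation. By (1), the loss is a function of this operator that does not depend on $t$. This proves the claim.

*Step 2: the first term.* Take a star with $\Theta=L$. In the Wishart model the ratios $\widehat\Gamma_e/\Gamma_e$ are $d-1$ independent $\chi_n^2/n$ variables, and the completion preserves them. Apply the standard bound $\mathbb P(\chi^2_n/n\ge1+x)\ge ce^{-Cnx^2}$, valid for $0\le x\le1$, with $x$ a small multiple of $\min\{1,\sqrt{\log d/n}\}$. Each ratio exceeds $1+x$ with probability at least $c/d$. Hence
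$$\mathcal R(n,d,m)\ge c\min\{1,\sqrt{\log d/n}\}.\tag{11}$$

*Step 3: the second term.* Let $\eta\le1/40$ be a small absolute constant and $s=\lfloor\eta\min(d,n)\rfloor$. If $s=0$, then $d$ or $n$ is bounded. In that case $\min\{1,\sqrt{dm}/n\}\le Cn^{-1/2}$, and (11) suffices.

Otherwise, let $r\geq1$ be the largest power of two with
$$r\le\min\{s,\ m/d,\ (\eta n/s)^2\}.$$
Then $x:=s\sqrt r/n\le\eta$. If $n\le d$, then $s\ge\eta n/2$. If $n>d$, then $s\ge\eta d/2$ and $s\sqrt{2r}\ge\min\{s^{3/2},s\sqrt{m/d},\eta n\}$. Since $m\le d^2$, in both cases
$$x\ge c\min\{1,\sqrt{dm}/n\}.$$
The model of Lemma S.5 has $\kappa\le9xn\le n$. For $\eta$ small enough, Lemma S.4 gives
$$\mathfrak r_n\ge\frac x{2048}-110\,(108x)^{3/2}\ge\frac x{4096}.$$

This model has at most $7s\le d$ nodes and at most $20rs\le m/2$ edges. Attach pendant nodes to node $0$ until there are $d$ nodes, adding $b_eb_e^\top$ to $\Theta$ for each new edge. This uses at most $d\le m/2$ edges. It changes neither the old entries of $\Gamma$ nor the law of their Wishart estimates. The new completion exists exactly when the old one does, and is obtained by adding $\widehat\Gamma_e^{-1}b_eb_e^\top$ to the precision matrix for each new edge. Its old entries are unchanged, so $\mathfrak r_n$ does not decrease. Step 1 and (11) now give the lower bound. ∎

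### S.2.4 Proof of Proposition 4.5

Let $\Gamma'\in\mathcal D_G$ have precision matrix $\Theta'$. By the Cauchy–Schwarz inequality,
$$\widehat\Gamma_{ij}^2=(b_{ij}^\top\widehat\Sigma b_{ij})^2\le\Gamma'_{ij}\cdot b_{ij}^\top\widehat\Sigma\Theta'\widehat\Sigma b_{ij}.$$
Together with the definition of $\Phi$, this gives
$$1/\Phi(\Theta')\le\Gamma'_{ij}/\widehat\Gamma_{ij}\le\Phi(\Theta').\tag{12}$$

We have $\widehat\Sigma=\Sigma^{1/2}S\Sigma^{1/2}$ with $S=d^{-1}\sum_kS_k$. Put
$$\eta_1=\max_{i\ne j}|u_{ij}^\top(S-I)u_{ij}|=\ell(\widehat\Gamma,\Gamma),\qquad\eta_2=\|S-I\|^2.$$
For a unit vector $u$, $\|Su\|_2^2=1+2u^\top(S-I)u+\|(S-I)u\|_2^2$. If $\eta_1<1$, the true precision matrix therefore satisfies
$$\Phi(\Theta)\le\frac{1+2\eta_1+\eta_2}{1-\eta_1}.$$
Applying (12) to $\widetilde\Gamma$ yields
$$\min\{1,\ell(\widetilde\Gamma,\Gamma)\}\le C(\eta_1+\eta_2+1/N).$$

We may assume $n\ge16d$. Both $\eta_1$ and $\eta_2$ are convex in $S$, so as in (10) it suffices to bound their means for $S\sim\mathcal W_{n'}$ with $n'\ge n/4$. The Bernstein argument above gives $\mathbb E\eta_1\le C\sqrt{\log d/n}$. By Theorem II.13 of Davidson and Szarek (2001), all eigenvalues of $S^{1/2}$ lie within $(\sqrt d+x)/\sqrt{n'}$ of one with probability at least $1-2e^{-x^2/2}$, for every $x\ge0$. This gives $\mathbb E\eta_2\le Cd/n$. Since $N\ge n$, the proposition follows. ∎
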